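\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}

\newcommand{\code}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lk}{\operatorname{Lk}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Three maximal codewords: a short proof]{Neural codes with three maximal codewords: \\ a short proof of the convexity criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code is convex if it records how some convex open sets in Euclidean space overlap. Johnston, Shiu, and Spinner showed that a code with at most three maximal codewords is convex exactly when it has no local obstructions, and that it can then be realized in the plane. Their proof depends on two general realization theorems and on the homotopy types of certain links. We give a short proof that assumes no earlier result on neural codes. One inclusion--exclusion count replaces the analysis of links, and one formula gives the planar realization.
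\end{abstract}

\maketitle

\section{Introduction}

A \emph{place cell} is a neuron that is active while an animal is in a particular region, the cell's \emph{receptive field}. The sets of cells that are active together make up a \emph{neural code}. Since measured receptive fields are roughly convex, one would like to recognize the \emph{convex} codes, those that arise from convex open sets.

A necessary condition, due to Giusti and Itskov, is the absence of local obstructions~\cite{GI}. This condition can fail to be sufficient when there are four maximal codewords~\cite{LSW}. For fewer, Johnston, Shiu, and Spinner proved the following result~\cite[Theorem~1.1]{JSS}.

\begin{theorem}\label{thm:main}
A neural code with at most three maximal codewords is convex if and only if it has no local obstructions. When it is convex, its minimal embedding dimension is at most two.
\end{theorem}

Our purpose is to simplify the proof. The only earlier proof we know is the one in~\cite{JSS}, whose lemmas are also used in recent work on four maximal codewords~\cite{four}. It decides which links are contractible by means of~\cite[Lemma~4.7]{Curto} and a nerve computation from~\cite{LSW}, and then treats three cases. Two of them are settled by the theorem of Cruz \emph{et al.}\ on max-intersection-complete codes~\cite[Theorem~1.2]{Cruz}. In the third, a subcode is realized on a line, and the monotonicity theorem~\cite[Theorem~1.3]{Cruz} supplies the other codewords at the cost of one dimension.

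The proof below uses none of these four results. A single Euler characteristic count tells us which intersections of maximal codewords can be absent from the code (Lemma~\ref{lem:count}). We then realize the whole code at once, obtaining each receptive field by deleting half-planes from a disk (Lemma~\ref{lem:disk}). Codes with one or two maximal codewords need no separate argument. We quote only two textbook facts: a contractible complex has Euler characteristic one, and, for the Giusti--Itskov direction alone, the nerve theorem.

The shapes in our construction come from earlier work. Assigning a half-space to each maximal codeword is an idea of Cruz \emph{et al.}~\cite[Proposition~4.3]{Cruz}. Placing codewords in small caps of a disk is due to Curto \emph{et al.}~\cite[Lemma~2.5]{Curto} and was developed in~\cite[Lemma~3.1]{Cruz}. Our three parallel regions are a planar form of the intervals in~\cite[Lemma~3.3 and Example~3.5]{JSS}. What we add is the count, together with one deletion rule that covers all of these shapes and can be verified in a few lines.

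Section~\ref{sec:background} fixes terminology, Section~\ref{sec:results} contains the proof, and Section~\ref{sec:discussion} comments on its scope.

\section{Background}\label{sec:background}

Our definitions and conventions agree with those of~\cite{JSS}.

\subsection{Neural Codes}

A \emph{neural code} is a family $\code$ of subsets of $[n]=\{1,\dots,n\}$; as usual, we require $\emptyset\in\code$. The members of $\code$ are its \emph{codewords}, and \emph{maximal} refers to inclusion.

\begin{definition}
Given $U_1,\dots,U_n\subseteq\R^d$, put $c(p):=\{i\in[n]\mid p\in U_i\}$ for $p\in\R^d$. The sets $U_i$ \emph{realize} the code $\code$ if $\code=\{c(p)\mid p\in\R^d\}$. A code is \emph{convex} if, for some $d$, it is realized by convex open (possibly empty) subsets of $\R^d$. The least such $d$ is its \emph{minimal embedding dimension}.
\end{definition}

\subsection{Simplicial Complexes}

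The subsets of the codewords of $\code$ form a simplicial complex $\Delta=\Delta(\code)$, whose facets are the maximal codewords. The \emph{link} of a face $\sigma\in\Delta$ is
\[
\Lk_\sigma(\Delta)~:=~\{\tau\smallsetminus\sigma \mid \sigma\subseteq\tau\in\Delta\}.
\]
A contractible finite complex has Euler characteristic one~\cite[Theorem~2.44]{Hatcher}. Once the empty face is included in the alternating sum, this says that
\begin{equation}\label{eq:euler}
\sum_{\tau:\ \sigma\subseteq\tau\in\Delta}(-1)^{|\tau\smallsetminus\sigma|}~=~0
\qquad\text{whenever $\Lk_\sigma(\Delta)$ is contractible.}
\end{equation}

\subsection{Local Obstructions}

\begin{definition}
A \emph{local obstruction} of $\code$ is a nonempty set $\sigma\notin\code$ that is an intersection of two or more maximal codewords and whose link in $\Delta(\code)$ is not contractible.
\end{definition}

For completeness we include the standard proof of the next fact. It uses the nerve theorem~\cite[Corollary~4G.3]{Hatcher}: a nonempty union of finitely many convex open sets $W_j\subseteq\R^d$ is homotopy-equivalent to their \emph{nerve}, the complex of index sets $\omega$ with $\bigcap_{j\in\omega}W_j\neq\emptyset$.

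\begin{prop}[Giusti and Itskov~\cite{GI}]\label{prop:GI}
A code with a local obstruction is not convex.
\end{prop}

\begin{proof}
Suppose that convex open sets $U_i$ realize $\code$, and let $\sigma\in\Delta\smallsetminus\code$. The convex set $W=\bigcap_{i\in\sigma}U_i$ is nonempty because $\sigma\in\Delta$. Because $\sigma\notin\code$, it is the union of the sets $W\cap U_j$ with $j\notin\sigma$. The nerve of these sets is $\Lk_\sigma(\Delta)$, which is therefore contractible.
\end{proof}

\section{Main Results}\label{sec:results}

Throughout this section, $\code$ is a code with at most three maximal codewords. List them as $F_1,F_2,F_3$, \emph{with repetitions if there are fewer than three}. Write $F_{ab}=F_a\cap F_b$ and $F_{123}=F_1\cap F_2\cap F_3$. The proof passes through two conditions:
\begin{enumerate}
\item[(I)] $F_{12}$, $F_{13}$, $F_{23}$, and $F_{123}$ are codewords.
\item[(II)] $F_{12}$ and $F_{23}$ are codewords, and $F_{13}\subseteq F_2$.
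\end{enumerate}
Condition (I) is max-intersection-completeness, and (II) takes the place of the Path-of-Facets Condition of~\cite{JSS}.

\begin{lem}\label{lem:count}
If $\code$ has no local obstructions, then {\rm (I)} or {\rm (II)} holds for some ordering of $F_1,F_2,F_3$.
\end{lem}

\begin{proof}
Suppose that (I) fails, and let $\sigma$ be any one of $F_{12},F_{13},F_{23},F_{123}$ that is not a codeword. Then $\sigma$ is neither empty nor equal to any $F_a$. Since it is not a local obstruction, its link is contractible. For $G\subseteq[n]$, the binomial theorem gives
\[
\delta(G)~:=~\sum_{\tau:\ \sigma\subseteq\tau\subseteq G}(-1)^{|\tau\smallsetminus\sigma|}
~=~\begin{cases}1&\text{if } G=\sigma,\\ 0&\text{otherwise.}\end{cases}
\]
Expand~\eqref{eq:euler} by inclusion--exclusion over $\Delta=2^{F_1}\cup2^{F_2}\cup2^{F_3}$. The terms $\delta(F_a)$ vanish, and what remains is
\begin{equation}\label{eq:count}
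\delta(F_{12})+\delta(F_{13})+\delta(F_{23})~=~\delta(F_{123}).
\end{equation}
At least one of these four terms is $1$, so both sides equal $1$. The right side shows that $\sigma=F_{123}$; thus every $F_{ab}$ different from $F_{123}$ is a codeword. The left side shows that $F_{ab}=F_{123}$ for exactly one pair $ab$. Reordering so that this pair is $13$ gives (II).
\end{proof}

The construction in the next lemma is pictured in Figure~\ref{fig:disk}. Let $D\subseteq\R^2$ be the open unit disk. A \emph{cap} is the convex hull of a proper closed arc, of positive length, of the unit circle. Each cap meets $D$ and is cut from the closed disk by a closed half-plane. Disjoint arcs give disjoint caps, because the second arc lies in the complement of the half-plane of the first.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2.5]
\begin{scope}
  \foreach \t in {66,186,306}{
    \filldraw[fill=gray!50] (\t:1) arc[start angle=\t, delta angle=48, radius=1] -- cycle;}
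  \draw (0,0) circle (1);
  \foreach \t in {0,60,120}{\draw (\t:1) -- (\t:-1);}
  \fill (0,0) circle (0.025);
  \node at (90:0.62) {$F_1$};
  \node at (150:0.62) {$F_{12}$};
  \node at (210:0.62) {$F_2$};
  \node at (270:0.62) {$F_{23}$};
  \node at (330:0.62) {$F_3$};
  \node at (30:0.62) {$F_{13}$};
  \node at (0,-1.25) {(I)};
\end{scope}
\begin{scope}[shift={(2.7,0)}]
  \foreach \t in {-24,66,156}{
    \filldraw[fill=gray!50] (\t:1) arc[start angle=\t, delta angle=48, radius=1] -- cycle;}
  \draw (0,0) circle (1);
  \draw[very thick] (120:1) -- (240:1);
  \draw[very thick] (60:1) -- (300:1);
  \node at (-0.71,0) {$F_1$};
  \node at (0,0) {$F_2$};
  \node at (0.71,0) {$F_3$};
  \node at (-0.6,-1.01) {$F_{12}$};
  \node at (0.6,-1.01) {$F_{23}$};
  \node at (0,-1.25) {(II)};
\end{scope}
\end{tikzpicture}
\caption{The codewords outside the caps. On the left, $F_{123}$ occurs at the center; on the right, $F_{12}$ and $F_{23}$ occur along the thick chords. Every codeword also has a cap of its own, and three of the caps are shaded in each disk.}
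\label{fig:disk}
\end{figure}

\begin{lem}\label{lem:disk}
If {\rm (I)} or {\rm (II)} holds, then $\code$ is realized by convex open sets in $\R^2$.
\end{lem}

\begin{proof}
Cover the plane by three closed sets $H_1,H_2,H_3$, as follows.
\begin{itemize}
\item For (I), take unit vectors with $v_1+v_2+v_3=0$, and let $H_a=\{p\mid p\cdot v_a\geq0\}$.
\item For (II), let $H_1=\{x\leq-\frac12\}$, $H_2=\{|x|\leq\frac12\}$, and $H_3=\{x\geq\frac12\}$, where $x$ is the first coordinate.
\end{itemize}
The points that lie in $H_a$ and in neither of the other two sets form an open sector, half-plane, or strip $P_a$. It is convex and contains an arc of the unit circle, so it contains any finite number of disjoint caps. We may therefore choose pairwise disjoint caps $K_\tau$, one for each $\tau\in\code$, so that $K_\tau\subseteq P_a$ for some $a$ with $\tau\subseteq F_a$.

Give $H_a$ the \emph{label} $F_a$, and give $K_\tau$ the label $\tau$. For each $i\in[n]$, delete from the disk every set whose label omits $i$:
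\begin{equation}\label{eq:fields}
U_i~:=~D\smallsetminus\Bigl(\,\bigcup_{a:\ i\notin F_a}H_a~\cup\bigcup_{\tau\in\code:\ i\notin\tau}K_\tau\Bigr).
\end{equation}

\emph{Each $U_i$ is convex and open.} Apart from the strip $H_2$ in (II), deleting a labeled set from $D$ amounts to deleting a closed half-plane. In (II) we have $F_1\cap F_3\subseteq F_2$, so whenever $H_2$ is deleted, so is $H_1$ or $H_3$. Both $H_1\cup H_2$ and $H_2\cup H_3$ are closed half-planes. Thus $U_i$ is always the intersection of $D$ with finitely many open half-planes.

\emph{The sets $U_i$ realize $\code$.} Outside $D$ we have $c(p)=\emptyset\in\code$. For $p\in D$, formula~\eqref{eq:fields} says that $c(p)$ is the intersection of the labels of the sets containing $p$. If $p\in D\cap K_\tau$, with $K_\tau\subseteq P_a$, then $c(p)=\tau\cap F_a=\tau$; hence every codeword occurs. If $p\in D$ lies in no cap, then $c(p)=\bigcap_{a:\,p\in H_a}F_a$. Under (I), every such intersection is a codeword. Under (II), the sets $H_1$ and $H_3$ are disjoint, so $c(p)$ is one of the codewords $F_1,F_2,F_3,F_{12},F_{23}$.
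\end{proof}

Together, the two lemmas give Theorem~\ref{thm:main} in the following form.

\begin{theorem}[Theorem~\ref{thm:main}, restated]\label{thm:restated}
For a neural code $\code$ with at most three maximal codewords, the following are equivalent:
\begin{enumerate}
\item[(a)] $\code$ is convex;
\item[(b)] $\code$ has no local obstructions;
\item[(c)] {\rm (I)} or {\rm (II)} holds for some ordering of $F_1,F_2,F_3$;
\item[(d)] $\code$ is realized by convex open sets in $\R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:GI} gives (a)$\Rightarrow$(b), Lemma~\ref{lem:count} gives (b)$\Rightarrow$(c), and Lemma~\ref{lem:disk} gives (c)$\Rightarrow$(d). Finally, (d)$\Rightarrow$(a) by definition.
\end{proof}

\begin{exmp}
Take the code $\{\mathbf{124},\mathbf{123},\mathbf{1356},12,13,23,24,5,6,\emptyset\}$ of~\cite[Example~3.5]{JSS}, with $F_1,F_2,F_3$ the bold codewords in the order shown. The set $F_{13}=F_{123}=1$ is not a codeword, so (I) fails, while $F_{12}=12$ and $F_{23}=13$ are codewords and (II) holds. Before caps are deleted, $U_1$ is the whole disk, and $U_2,\dots,U_6$ are its parts with $x<\frac12$, $x>-\frac12$, $x<-\frac12$, $x>\frac12$, and $x>\frac12$, respectively. The cap $K_{23}$, for instance, lies in the middle strip and is deleted from $U_1$ but not from $U_2$ or $U_3$, which produces the codeword $23$.
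\end{exmp}

\begin{remark}[Closed realizations]
Under (I) or (II), the code is also realized by closed convex sets in the plane, as observed in~\cite[Remark~3.7]{JSS} using nondegeneracy. Formula~\eqref{eq:fields} shows this directly. Take $D$ closed, and remove from each cap its chord. Use $H_a=\{p\mid p\cdot v_a>-\frac14\}$ for (I), and the sets $\{x<-\frac14\}$, $\{|x|<\frac12\}$, $\{x>\frac14\}$ for (II). Each $P_a$ is still convex and contains an arc, and the proof of Lemma~\ref{lem:disk} applies with open and closed half-planes exchanged.
\end{remark}

\section{Discussion}\label{sec:discussion}

Contractibility enters the proof of sufficiency only through~\eqref{eq:euler}. So a code with at most three maximal codewords is convex as soon as each absent intersection of maximal codewords has a link of Euler characteristic one.

The expansion that leads to~\eqref{eq:count} is a classical computation, in the spirit of Rota's crosscut theorem~\cite{Rota}, and it can be carried out for any number of maximal codewords. What is special about three is that the right side of~\eqref{eq:count} has a single term, which leaves only the two arrangements of Figure~\ref{fig:disk}. With four maximal codewords, even contractibility of the links does not guarantee convexity~\cite{LSW}; see~\cite{four} for progress on that case.

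\begin{thebibliography}{9}

\bibitem{four}
Saber Ahmed, Natasha Crepeau, Gisel Flores, Osiano Isekenegbe, Deanna Perez, and Anne Shiu.
\newblock Convexity of neural codes with four maximal codewords.
\newblock Preprint, {\tt arXiv:2510.20323}, 2025.

\bibitem{Cruz}
Joshua Cruz, Chad Giusti, Vladimir Itskov, and Bill Kronholm.
\newblock On open and closed convex codes.
\newblock {\em Discrete Comput.\ Geom.}, 61(2):247--270, 2019.
\newblock Numbering as in {\tt arXiv:1609.03502}.

\bibitem{Curto}
Carina Curto, Elizabeth Gross, Jack Jeffries, Katherine Morrison, Mohamed Omar, Zvi Rosen, Anne Shiu, and Nora Youngs.
\newblock What makes a neural code convex?
\newblock {\em SIAM J.\ Appl.\ Algebra Geom.}, 1(1):222--238, 2017.
\newblock Numbering as in {\tt arXiv:1508.00150}.

\bibitem{GI}
Chad Giusti and Vladimir Itskov.
\newblock A no-go theorem for one-layer feedforward networks.
\newblock {\em Neural Comput.}, 26(11):2527--2540, 2014.

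\bibitem{Hatcher}
Allen Hatcher.
\newblock {\em Algebraic Topology}.
\newblock Cambridge University Press, 2002.

\bibitem{JSS}
Katherine Johnston, Anne Shiu, and Clare Spinner.
\newblock Neural codes with three maximal codewords: convexity and minimal embedding dimension.
\newblock {\em Involve}, 15(2):333--343, 2022.
\newblock Numbering as in {\tt arXiv:2008.13192}.

\bibitem{LSW}
Caitlin Lienkaemper, Anne Shiu, and Zev Woodstock.
\newblock Obstructions to convexity in neural codes.
\newblock {\em Adv.\ Appl.\ Math.}, 85:31--59, 2017.

\bibitem{Rota}
Gian-Carlo Rota.
\newblock On the foundations of combinatorial theory I. Theory of M\"obius functions.
\newblock {\em Z.\ Wahrscheinlichkeitstheorie verw.\ Gebiete}, 2:340--368, 1964.

\end{thebibliography}

\end{document}
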